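# From Noisy Data to Discretized Sampling: Agnostic Training of Diffusion Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** End-to-end error bounds for diffusion models usually leave the optimization error unestimated. Efficient training algorithms, on the other hand, usually require the data to follow the model exactly. We give a polynomial-time training algorithm that makes no assumption on the signal. The data are a random vector in $\mathbb R^d$ with an arbitrary law, observed in Gaussian noise. The target $p$ is their law at an early-stopping time, which may be any fixed positive fraction of the noise variance. In time $\mathrm{poly}(d,k,1/\varepsilon)$ the algorithm returns a model $\hat q$ with
$$H^2(\hat q,p)\le 3\inf_q H^2(q,p)+\varepsilon .$$
Here $H$ is the Hellinger distance and $q$ ranges over all mixtures of $k$ Gaussians with the noise covariance of $p$. There is no condition of separation, minimum weight, boundedness or smoothness. The Euler–Maruyama sampler driven by the learned score inherits the bound. The main tool is a Goldreich–Levin theorem for noisy data, in which the noise takes the place of membership queries.

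## 1. Introduction

A diffusion model is used in two stages. Training turns samples into an approximate score, and sampling integrates a reverse-time stochastic differential equation (SDE) driven by that score. Huang, Jiang and Wu [1] analyze both stages for ResNet scores. Their total variation bound is a sum of truncation, discretization, generalization and optimization terms, together with a term for the optimal training loss. The last two terms are not estimated, and they pose the control of the optimization term as an open problem.

One would like a training algorithm that runs in polynomial time and makes every error term small, apart from the approximation error of the model class. Gaussian mixtures are the standard test case, and their scores are softmax networks. Even for this class, the algorithms that scale well with the number $k$ of components assume that the data come from the model (Section 2.2). To our knowledge, no algorithm polynomial in $d$ and $k$ was known to tolerate a constant amount of misspecification without separation assumptions.

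We show that Gaussian noise in the data is enough. The contributions are the following.

- **An oracle inequality in polynomial time.** For every signal law, the trained model comes within a factor $3$, in squared Hellinger distance, of the best $k$-component mixture (Theorem 4.7). Both the optimization error and the generalization error are controlled.
- **A Goldreich–Levin theorem for noisy data.** Suppose a bounded reweighting of the data differs from a Gaussian at some Fourier frequency of norm $O(\sqrt{\ln k})$. Then a distinguishing test can be found in polynomial time, although the frequency ranges over a $d$-dimensional ball (Theorem 4.4).
- **An end-to-end bound.** The discretized sampler has total variation error at most $\sqrt6$ times the Hellinger approximation error, plus $\varepsilon$ (Theorem 4.10).

The results have three limitations. The network is grown one residual block at a time, rather than by gradient descent on the denoising loss of [1]. The exponents of the polynomials are very large. For misspecified data, the exponent also grows as the early-stopping time tends to zero.

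Section 2 discusses earlier work and Section 3 describes the model. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\gamma_\theta$ for the density of $\mathcal N(\theta,I_d)$, and $\gamma=\gamma_0$. Laws are identified with their densities. The letters $Z,Z_0,Z_1,Z_2,G_i$ denote independent standard Gaussian vectors. We set
$$\mathsf A(p,q)=\int\sqrt{pq},\qquad H^2=1-\mathsf A,$$
so that $\mathrm{TV}\le\sqrt2H$ and $H^2\le \mathrm{KL}/2$. For a law $q$ we put $q_t=q*\mathcal N(0,tI_d)$. The letter $C$ is an absolute constant that may change between occurrences, and $c_\beta=C\beta^{-1}\ln(1/\beta)$. Throughout, $\varepsilon,\delta\in(0,1/10]$.

## 2. Related Works

### 2.1 Sampling with a given score

An $L^2$-accurate score suffices for sampling under weak assumptions on the data [2, 3]. Recent papers give high-accuracy samplers and nearly matching bounds on the number of score evaluations [4, 5, 6]. They take the score as given. Statistical analyses such as [7] study an exact empirical risk minimizer and do not bound the cost of finding it.

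### 2.2 Efficient learning of Gaussian mixtures

Suppose first that the data are a mixture of $k$ identity-covariance Gaussians. Diakonikolas and Kane gave a quasi-polynomial density estimator [10]. Building on Li and Liu [11], they later gave a polynomial one for means in a ball of radius $O(\sqrt{\ln k})$ [12]. Sharp rates for efficient estimators in the well-specified model are studied in [13, 14].

Gatmiry, Kelner and Lee [8] train a diffusion model in quasi-polynomial time when the signal lies in $k$ balls of constant radius. They ask whether polynomial time is possible for mixtures. Chen, Kontonis and Shah [9] allow general well-conditioned covariances, at a cost exponential in $k$.

Robust estimators without separation [15, 16] allow arbitrary outliers, but they are polynomial only for fixed $k$. With arbitrary outliers, there is also a superpolynomial statistical-query lower bound for locating a component of weight $a$ to within $O(\sqrt{\ln(1/a)})$ [17]. We allow the signal to be arbitrary but keep the noise Gaussian. This setting is used for training diffusion models on noisy data [19]. For the estimation of a single mean it is known as mean-shift contamination [18].

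### 2.3 Origins of the techniques

Scanning the coordinates with pairs of points that share a suffix is the method of Goldreich–Levin and Kushilevitz–Mansour [20, 21]. Correlated pairs replace queries in [22], and Fourier search is used for agnostic learning in [23]. Keeping a subspace in place of a list of prefixes follows [11, 12], the tensor-train decomposition [24], and improper tomography of product states [25]. Extrapolation in the noise level comes from measurement-error statistics [26], as does the use of imaginary noise.

Our training loop combines the boosting argument of [27] with least-squares density-ratio fitting [28]. Inequality (5.5) is an approximate form of Lindsay's optimality condition for mixture likelihoods [29]. Obtaining centers by denoising at the previous noise level is the warm-start scheme of [8].

The main new step is to compress the features when the relevant moment matrices satisfy no rank bound (Lemma 4.2 and Theorem 4.4).

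## 3. Score-based diffusion models

### 3.1 Forward SDE and its time reversal

We use the forward SDE $\mathrm dx_t=\mathrm dB_t$. Other Ornstein–Uhlenbeck-type processes differ from it by a change of time and scale. The data law and the target are
$$p_{\rm data}=\nu*\mathcal N(0,(1-\beta)I_d),\qquad p=p_{\rm data}*\mathcal N(0,\beta I_d)=\int\gamma_\mu\,\nu(\mathrm d\mu).$$
Thus $\nu$ is the signal law and $\beta$ is the early-stopping time. Data with noise variance $\sigma^2$ and early-stopping time $t_*$ take this form after rescaling, with $\beta=t_*/(\sigma^2+t_*)$.

From now on time is counted from the early-stopping time. If the forward process starts from a law $q$, its reversal on $[0,T]$ is
$$\mathrm d\bar x_t=\nabla\ln q_{T-t}(\bar x_t)\,\mathrm dt+\mathrm dB_t .$$
The benchmark class and its approximation error are
$$\mathcal M_k=\Big\{\sum_{i=1}^k a_i\gamma_{\theta_i}:\ a_i\ge0,\ \sum_i a_i=1,\ \theta_i\in\mathbb R^d\Big\},\qquad \mathrm{OPT}_k=\inf_{q\in\mathcal M_k}H(q,p).$$

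### 3.2 The model, its score and the sampler

A *model* consists of a list $\mathcal C$ of $m$ centers, a number $\Lambda\ge1$ and a computable function $f:\mathbb R^d\to[1/\Lambda,1]$. Its density is
$$\hat q=\frac{Qf}{\int Qf},\qquad Q=\frac1m\sum_{c\in\mathcal C}\gamma_c .$$
Rejection sampling from $Q$ produces a draw from $\hat q$ with probability at least $1/\Lambda$ per trial.

To evaluate the score, draw $G_1,\dots,G_M$ once. For $t>0$ put
$$x_{c,i}=\frac{y+tc}{1+t}+\sqrt{\frac t{1+t}}\,G_i,\qquad 
\hat s(t,y)=\frac{\sum_{c,i}e^{-|y-c|^2/(2+2t)}f(x_{c,i})\,(x_{c,i}-y)}{t\sum_{c,i}e^{-|y-c|^2/(2+2t)}f(x_{c,i})}. \tag{3.1}$$
Take $h\in(0,1]$ and the grid $t_j=t_0(1+h)^j$, $0\le j\le n$. Write $T=t_n$ and $h_j=t_{j+1}-t_j$. The Euler–Maruyama sampler is
$$\check x_n\sim\mathcal N(0,TI_d),\qquad \check x_j\mid\check x_{j+1}\sim\mathcal N\big(\check x_{j+1}+h_j\hat s(t_{j+1},\check x_{j+1}),\,h_jI_d\big). \tag{3.2}$$
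We denote the law of $\check x_0$ by $\check p$.

## 4. Main results: Agnostic training and sampling

### 4.1 Assumptions and preliminary results

- **(A1)** The training samples are i.i.d. from $p_{\rm data}$, and $\beta\in(0,1/2]$ is known. The law $\nu$ is an arbitrary unknown probability measure on $\mathbb R^d$.
- **(A2)** Time counts samples, random draws, and exact real operations including elementary functions. Symmetric eigendecomposition has polynomial cost.

Both are in force unless stated otherwise. The next three lemmas are proved in Appendix B. The first lets us pass from strongly correlated noise to independent noise.

**Lemma 4.1 (Extrapolation).** For $\tau\in(0,1/2)$ there are explicit nodes $\rho_1,\dots,\rho_J\in[1-\beta,1-\beta/2]$ and real numbers $b_1,\dots,b_J$ with $J+\sum_j|b_j|\le\tau^{-c_\beta}$ such that
$$\Big|F(0)-\sum_jb_jF(\rho_j)\Big|\le\tau\max_{|z|\le1}|F(z)|$$
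for every $F$ that is analytic in the unit disc and continuous on its closure.

The second detects, from one noisy observation, that a family of polynomials behaves abnormally near the hidden signal.

**Lemma 4.2 (Kernel test).** Let $D\ge1$ and $\ln N\ge10^4D$. Let $\Psi$ be a nonempty vector of at most $N$ real polynomials of degree at most $D$, orthonormal in $L^2(\gamma)$. Put $K(y,y')=\Psi(y)^\top\Psi(y')$, also for complex arguments, and define
$$V(\mu)=\mathbb E\,K(\mu+Z_1,\mu+Z_2)^2,\qquad g_{\mathbf Z}(x)=\mathbf 1\big\{|K(x+\mathrm iZ_0+Z_1,\;x+\mathrm iZ_0+Z_2)|>N^{3/4}\big\}.$$
Let $\bar g(x)$ be the mean of $g_{\mathbf Z}(x)$ over the seed $\mathbf Z=(Z_0,Z_1,Z_2)$. Then:

1. $\int\bar g\,\gamma\le N^{-3}$.
2. If $V(\mu)>N^{7/4}$, then $\gamma_\mu\{\bar g<200^{-D}\}\le N^{-3}$.

**Lemma 4.3 (Score evaluation).** For every model and every $t>0$,
$$\mathbb E_G\int|\hat s(t,\cdot)-\nabla\ln\hat q_t|^2\,\hat q_t\le\frac{\Lambda^2d}{Mt}.$$

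### 4.2 Learning perspective

For a bounded weight $w\ge0$ and a test function $g$, write
$$\Delta(g)=\int g\,(wp-\gamma).$$

**Theorem 4.4 (Goldreich–Levin theorem for noisy data).** Let $R,W\ge1$ and $\eta\in(0,1)$. Suppose that $w:\mathbb R^d\to[0,W]$ can be evaluated. There are an explicit number $N\le(2dWe^{R^2}/\eta)^C$ and an algorithm that outputs a list of tests $g:\mathbb R^d\to[-1,1]$ such that, with probability at least $1-\delta$,
$$|\Delta(g)|<N^{-3}\ \text{ for every listed }g\quad\Longrightarrow\quad\sup_{|\xi|\le R}\big|\Delta(e^{\mathrm i\xi\cdot x})\big|\le\eta .$$
The time and the number of evaluations of $w$ are at most $N^{c_\beta}\ln(1/\delta)$. Each test can be evaluated in time $N^C$ without calling $w$.

The last sentence is what makes the cost of the network grow additively with its depth. We first use the theorem to compete with all mixtures located near a given list of centers.

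**Lemma 4.5 (Training with given centers).** Let $\mathcal C$ be a list of $m$ points and let $R\ge1$. In time $(dme^{R^2}\ln(1/\delta)/\varepsilon)^{c_\beta}$ one can compute a model with centers $\mathcal C$ such that, with probability at least $1-\delta$,
$$\mathsf A(p,\hat q)\,\mathsf A(q,\hat q)\ge \mathsf A(p,q)^3-8\varepsilon. \tag{4.1}$$
This holds simultaneously for all $q=\sum_ia_i\gamma_{\theta_i}$ with $a_i\ge0$, $\sum_ia_i\le1$ and $\mathrm{dist}(\theta_i,\mathcal C)\le R$. The time bound also bounds $\Lambda$ and the cost of evaluating $f$.

**Lemma 4.6 (Finding the centers).** Let $\alpha\in(0,1/2]$. In time $(d\ln(1/\delta)/\alpha)^{c_\beta}$ one can compute a list $\mathcal C$ of at most $C\alpha^{-6}\ln(d/(\alpha\delta))$ points with the following property. For each fixed $\theta$ with $\mathsf A(p,\gamma_\theta)\ge\alpha$, with probability at least $1-\delta$,
$$\mathrm{dist}(\theta,\mathcal C)\le36\sqrt{\ln(8/\alpha^6)}.$$

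An atom $\theta$ of $\nu$ with weight $a$ has $\mathsf A(p,\gamma_\theta)\ge\sqrt a$. Lemma 4.6 therefore locates it to within $O(\sqrt{\ln(1/a)})$, whatever the rest of $\nu$ is. This contrasts with the lower bound of [17] for outliers that carry no Gaussian noise.

**Theorem 4.7 (Agnostic training in polynomial time).** Given $k,\varepsilon,\delta$, one can compute a model in time $(dk\ln(1/\delta)/\varepsilon)^{c_\beta}$ such that, for every signal law $\nu$, with probability at least $1-\delta$,
$$H^2(\hat q,p)\le3\,\mathrm{OPT}_k^2+\varepsilon .$$
The time bound also bounds $m$, $\Lambda$ and the cost of evaluating $f$.

**Remark 4.1.** The signal need not have any part with a small covering number. For example, let $\nu$ be a $k$-atomic law convolved with $\mathcal N(0,\tau I_d)$, where $\tau=0.1/\sqrt d$. Every ball of radius $o(d^{1/4})$ has exponentially small $\nu$-mass, and the mutual information between signal and observation is at least of order $\sqrt d$. Nevertheless $\mathrm{OPT}_k^2\le d\tau^2/8=1/800$.

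**Corollary 4.8 (Structured signals with arbitrary outliers).** Suppose that some $k$ balls of radius $\rho$ carry $\nu$-mass at least $1-\eta$. Then $H^2(\hat q,p)\le3\eta+\varepsilon$ can be achieved with probability at least $1-\delta$ in time $(dke^{\rho^2}\ln(1/\delta)/\varepsilon)^{c_\beta}$.

With $\eta=0$ and constant $\rho$, this covers the class of [8], including its manifold examples, at any fixed early-stopping time. As a by-product, early stopping can be removed when the mixture model is exactly correct.

**Corollary 4.9 (Well-specified mixtures).** Suppose that, in place of (A1), the samples come from some $p\in\mathcal M_k$. In time $(dk\ln(1/\delta)/\varepsilon)^C$ one can compute an efficiently evaluable $\hat p\ge0$ such that $\|\hat p-p\|_1\le\varepsilon$ with probability at least $1-\delta$.

Thus our results imply the density estimation guarantee of [12] without its restriction on the means.

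### 4.3 Sampling perspective

**Theorem 4.10 (End-to-end error).** Train a model by Theorem 4.7 and run the sampler (3.2). Put $r_*=\max_{c\in\mathcal C}|c|$ and $\ell=\ln(T/t_0)$. With probability at least $1-\delta$ over the training,
$$\mathbb E_G\,\mathrm{TV}(\check p,p)\le
\underbrace{\sqrt6\,\mathrm{OPT}_k}_{\text{approximation}}
+\underbrace{\sqrt{2\varepsilon}}_{\substack{\text{optimization and}\\\text{generalization}}}
+\underbrace{\sqrt d\,t_0+\sqrt{\frac{\Lambda(d+r_*^2)}{T}}}_{\text{truncation}}
+\underbrace{\sqrt{dh(1+\ell)}}_{\text{discretization}}
+\underbrace{\Lambda\sqrt{\frac{d\ell}{M}}}_{\text{score evaluation}} .$$

**Remark 4.2.** Train with accuracy $\varepsilon^2$ and choose
$$t_0=\frac{\varepsilon}{\sqrt d},\qquad T\asymp\frac{\Lambda(d+r_*^2)}{\varepsilon^2},\qquad h\asymp\frac{\varepsilon^2}{d\ell},\qquad M\asymp\frac{\Lambda^2d\ell}{\varepsilon^2}.$$
The error is then $\sqrt6\,\mathrm{OPT}_k+O(\varepsilon)$ after $O(d\ell^2/\varepsilon^2)$ steps. The scale of the data enters the cost only through $\ln(1+r_*)$. The proof of Lemma 4.6 shows that, with high probability, $r_*$ exceeds the largest sample norm by at most a polynomial in the parameters.

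## 5. Proofs

### 5.1 Proofs of the results in Section 4.2

**Proof of Theorem 4.4.** Set
$$D=\big\lceil e^{10^5}\big(R^2+\ln(2dW/\eta)\big)\big\rceil,\qquad N=\lceil e^{10^4D}\rceil,\qquad r=\lfloor N/(D+1)^2\rfloor .$$
These choices give
$$\max\{d,\,W,\,1/\eta,\,D+1\}\le N^{10^{-4}},\qquad 2\sqrt{D+1}\,(eR^2/D)^{D/2}\le N^{-4}. \tag{5.1}$$
Let $X=\mu+Z$ with $\mu\sim\nu$, so that $X\sim p$. Let $\mathrm{He}_l$ be the orthonormal Hermite polynomial of degree $l$.

**Step 1.** We construct the tests.

For $j=0,\dots,d$ we build a vector $\Phi_j$ of polynomials in $x_1,\dots,x_j$, orthonormal in $L^2(\gamma)$. It consists of blocks $\Phi_{j,n}$, $0\le n\le D$. Block $n$ has at most $r$ entries, each of degree at most $n$, and may be empty if $n\geq 1$. Block $0$ is always the constant $1$, which is the only entry of $\Phi_0$.

Given $\Phi_{j-1}$, let $\Psi_j$ have the blocks
$$\Psi_{j,n}=\big(\Phi_{j-1,n-l}\,\mathrm{He}_l(x_j)\big)_{0\le l\le n},\qquad0\le n\le D .$$
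The vector $\Psi_j$ is orthonormal, has at most $N$ entries, and contains $\Phi_{j-1}$ as a subvector. Define
$$\Omega_j=\mathbf 1\{|\Psi_j|\le N,\ x_j^2\le8\ln N\},\qquad 
v_j=\mathbb E\big[(w\Omega_j\Psi_j)(X)\,\big|\,\mu,X_{>j}\big],\qquad \mathsf M_j=\mathbb E\,v_jv_j^\top,$$
and put $\Omega_0=1$. Hypercontractivity (F1) with exponent $8$ gives
$$\gamma\{\Omega_j=0\}\le7^{4D}N^{-4}+2N^{-4}\le N^{-3}. \tag{5.2}$$

Step 2 provides a symmetric estimate with $\|\hat{\mathsf M}_j-\mathsf M_j\|_{\rm op}\le1/N$. Let the columns of $U_{j,n}$ be the top $r$ orthonormal eigenvectors of its $n$-th diagonal block. If that block has size at most $r$, let $U_{j,n}$ be the identity. Set $\Phi_{j,n}=U_{j,n}^\top\Psi_{j,n}$.

The output list consists of

- the functions $1-\Omega_j$, for $1\le j\le d$;
- for each $j$, the tests $g_{\mathbf Z}$ of Lemma 4.2 for $\Psi_j$, with $\lceil WN^3\ln(2d/\delta)\rceil$ independent seeds;
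- the entries of $\Omega_d\Phi_d/N$.

**Step 2.** We estimate $\mathsf M_j$.

For $\rho\in[1-\beta,1]$ and a fresh training sample $x$, put
$$Y=x+\sqrt{\rho-1+\beta}\,Z_0+\sqrt{1-\rho}\,Z_1 .$$
Obtain $Y'$ from $Y$ by redrawing the first $j$ coordinates of $Z_1$. Given $\mu$, both points have law $\gamma_\mu$. They agree in the last $d-j$ coordinates, and their noises have correlation $\rho$ in the first $j$.

Let $F=w\Omega_j\Psi_j$, so that $|F|\le WN$. Condition on $(\mu,Y_{>j})$ and expand $F(Y)$ in Hermite polynomials of the remaining noise. Mehler's formula (F2) gives
$$\mathbb E\,F(Y)F(Y')^\top=\sum_{n\ge0}\rho^n\mathsf L_n,\qquad \mathsf L_n\succeq0,\quad\sum_n\operatorname{tr}\mathsf L_n\le W^2N^2,\quad \mathsf L_0=\mathsf M_j .$$
Each entry of this series converges absolutely on the closed unit disc and is bounded there by $W^2N^2$.

Apply Lemma 4.1 with $\tau=1/(2W^2N^4)$, and estimate the values at the nodes by sample means. By Hoeffding's inequality, $N^{c_\beta}\ln(1/\delta)$ samples give all entries of $\mathsf M_j$ to within $N^{-2}$, except with probability $\delta/(2d)$. Symmetrizing gives $\hat{\mathsf M}_j$.

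We also need the seeds to be representative. Suppose that $\Delta(\bar g)\ge2N^{-3}$ at stage $j$. Since $\Delta(g_{\mathbf Z})\le W$, a random seed has $\Delta(g_{\mathbf Z})\ge N^{-3}$ with probability at least $N^{-3}/W$. One of the listed seeds then has this property, except with probability $\delta/(2d)$.

For the rest of the proof we exclude these $2d$ failure events. We also assume that $|\Delta(g)|<N^{-3}$ for all listed tests. By (5.2) and Lemma 4.2(1), at every stage $j$,
$$\mathbb E\big[w(1-\Omega_j)(X)\big]\le2N^{-3},\qquad \mathbb E\big[(w\bar g)(X)\big]\le3N^{-3}. \tag{5.3}$$

**Step 3.** We show that $\mathsf M_j$ has few large eigenvalues.

Let $K$ and $V$ be associated with $\Psi_j$ as in Lemma 4.2, and let $\mathcal B=\{\mu:V(\mu)>N^{7/4}\}$. Lemma 4.2(2) and (5.3) give
$$\mathbb E\big[w(X)\mathbf 1_{\mathcal B}(\mu)\big]\le WN^{-3}+3\cdot200^DN^{-3}\le N^{-2}.$$
Consider a pair $(Y,Y')$ as in Step 2, but with correlation $0$ in the first $j$ coordinates. Then
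$$\operatorname{tr}\mathsf M_j=\mathbb E\big[(w\Omega_j)(Y)\,(w\Omega_j)(Y')\,K(Y,Y')\big].$$
The kernel depends only on the first $j$ coordinates, so $\mathbb E[K(Y,Y')^2\mid\mu]=V(\mu)$. Hence the signals outside $\mathcal B$ contribute at most $W^2N^{7/8}$. When both indicators equal $1$ we have $|K|\le N^2$, so the signals in $\mathcal B$ contribute at most $WN^2\cdot N^{-2}$. Therefore $\operatorname{tr}\mathsf M_j\le2W^2N^{7/8}$.

Let $e$ be a real or complex unit vector that is supported on block $n$ and orthogonal to the columns of $U_{j,n}$. By Weyl's inequality and (5.1),
$$\mathbb E|e^\top v_j|^2\le\frac{\operatorname{tr}\mathsf M_j}{r}+\frac2N\le N^{-1/9}. \tag{5.4}$$

**Step 4.** We follow one frequency through the construction.

Fix $|\xi|\le R$ and put $\chi_j(x)=\exp(\mathrm i\,\xi_{>j}\cdot x_{>j})$. We have
$$e^{\mathrm i\xi_jx_j}=\sum_{l\ge0}\sigma_{j,l}\mathrm{He}_l(x_j),\qquad \sigma_{j,l}=e^{-\xi_j^2/2}\frac{(\mathrm i\xi_j)^l}{\sqrt{l!}} .$$
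Define $\psi_j=a_j^\top\Phi_j$ recursively, starting from $\psi_0=1$. Write
$$\psi_{j-1}\,e^{\mathrm i\xi_jx_j}=\tilde a_j^\top\Psi_j+\mathcal R_j,\qquad 
\mathcal R_j=\sum_{n\le D,\ n+l>D}\sigma_{j,l}\,a_{j-1,n}^\top\Phi_{j-1,n}\,\mathrm{He}_l(x_j),$$
and set $a_{j,n}=U_{j,n}^\top\tilde a_{j,n}$.

Truncation and blockwise projection do not increase the norm of any block. Also $\sum_l\lambda^l|\sigma_{j,l}|^2=e^{(\lambda-1)\xi_j^2}$. By induction, for every $\lambda\ge1$,
$$\sum_n\lambda^n|a_{j,n}|^2\le\sum_n\lambda^n|\tilde a_{j,n}|^2\le e^{(\lambda-1)|\xi_{\le j}|^2}.$$
In particular $|a_j|\le|\tilde a_j|\le1$.

On $\{\Omega_j=1\}$ we have $|\Phi_{j-1,n}|\le N$, and $|\mathrm{He}_l(x_j)|\le2N^2$ by (F2). The Cauchy–Schwarz inequality with $\lambda=D/R^2$, followed by (5.1), gives
$$\Omega_j|\mathcal R_j|\le2N^3e^{\lambda R^2/2}\Big(\sum_{n\le D,\ n+l>D}\lambda^{-n-l}\Big)^{1/2}\le2N^3\sqrt{D+1}\,\Big(\frac{eR^2}D\Big)^{D/2}\le\frac1N .$$

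Put $I_j=\mathbb E[(w\Omega_j\psi_j\chi_j)(X)]$. We pass from $I_{j-1}$ to $I_j$ in three moves.

1. Replace $\Omega_{j-1}$ by $\Omega_j$. Wherever either indicator equals $1$, we have $|\psi_{j-1}|\le N$. By (5.3), the change is at most $4N^{-2}$.
2. Drop $\mathcal R_j$. The change is at most $W/N$.
3. Replace $\tilde a_j^\top\Psi_j$ by $\psi_j$. Let $e$ have the blocks $(I-U_{j,n}U_{j,n}^\top)\tilde a_{j,n}$. Since $\chi_j$ depends only on $X_{>j}$ and has modulus $1$, the change is $|\mathbb E[\chi_j\,e^\top v_j]|\le\mathbb E|e^\top v_j|$. Applying (5.4) to each block bounds this by $\sqrt{D+1}\,N^{-1/18}$.

Summing over $j$ gives $|I_d-I_0|\le dN^{-1/20}\le\eta/4$.

Block $0$ is never altered, so $\int\psi_d\gamma=\prod_j\sigma_{j,0}=\int e^{\mathrm i\xi\cdot x}\gamma$. By (5.2), $|\int(1-\Omega_d)\psi_d\gamma|\le N^{-3/2}\le\eta/4$. The last group of tests gives $|\Delta(\Omega_d\psi_d)|\le\sqrt N\cdot N\cdot N^{-3}\le\eta/2$. Adding the three bounds yields $|\Delta(e^{\mathrm i\xi\cdot x})|\le\eta$. ∎

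**Proof of Lemma 4.5.** Put
$$U=2R+2\sqrt{\ln(2/\varepsilon^2)},\quad B=2Ue^{RU},\quad W=\frac m\varepsilon,\quad\eta=\frac{\varepsilon}{2B},\quad\lambda=\frac{\varepsilon}{mB}.$$
Define $R'$ by $4B(W+1)e^{-R'^2/2}=\varepsilon$. Let $N$ be the number given by Theorem 4.4 for $(R',W,\eta)$, and set $\kappa=\min\{N^{-3}/m,\varepsilon\lambda\}$. The numbers $B$, $e^{R'^2}$, $N$ and $1/\kappa$ are at most $(dme^{R^2}/\varepsilon)^C$.

**Step 1.** We train a residual network.

Let $\tilde p=(1-\varepsilon)p+\varepsilon Q$. Its signal law is $(1-\varepsilon)\nu+\varepsilon\,\mathrm{Unif}(\mathcal C)$, and we can simulate samples that satisfy (A1) for it. The ratio $u^*=Q/\tilde p$ takes values in $[0,1/\varepsilon]$. For $u:\mathbb R^d\to[0,1/\varepsilon]$ define
$$\Gamma(g)=\int g\,(u\tilde p-Q)=\langle u-u^*,g\rangle_{L^2(\tilde p)} .$$

Start from $u=0$ and repeat the following round with fresh samples.

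1. For each $c\in\mathcal C$, move the origin to $c$. Apply Theorem 4.4 to $\tilde p$ with the weight $w_c=u\gamma_c/Q\le W$, and call its functional $\Delta_c$.
2. Multiply each resulting test by $\omega_c=\gamma_c/(mQ)\in[0,1]$, noting that $\Delta_c(g)=m\Gamma(\omega_cg)$. Add the test $f=\lambda/(u+\lambda)$.
3. Estimate $\Gamma$ on all these tests to within $\kappa/4$. If every estimate has modulus below $\kappa/2$, stop.
4. Otherwise take a test $g$ whose estimate has modulus at least $\kappa/2$ and sign $\varsigma$. Add the residual block
$$u\leftarrow\mathrm{clip}_{[0,1/\varepsilon]}\big(u-\varsigma\kappa g/4\big).$$

At an update we have $\varsigma\Gamma(g)\ge\kappa/4$ and $|g|\le1$, and clipping moves $u$ closer to $u^*$. So $\|u-u^*\|^2_{L^2(\tilde p)}$ falls by at least $\kappa^2/8-\kappa^2/16=\kappa^2/16$. Its initial value is $\int Q^2/\tilde p\le1/\varepsilon$.

There are therefore at most $16/(\varepsilon\kappa^2)$ updates. We abort if this number is exceeded, and we divide the failure probability $\delta$ among all calls and estimates. Each update adds $\mathrm{poly}(N,m)$ to the cost of evaluating $u$, so the total time is as claimed.

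At termination, for every $c\in\mathcal C$,
$$\sup_{|\xi|\le R'}\big|\Delta_c(e^{\mathrm i\xi\cdot(x-c)})\big|\le\eta,\qquad \int Qf\le\int uf\tilde p+\kappa\le\lambda(1+\varepsilon).$$
Output $f$, with $\Lambda=1+1/(\varepsilon\lambda)$. The second inequality implies $1/\hat q\le(1+\varepsilon)(u+\lambda)/Q$.

**Step 2.** We show that for each $\theta$ within $R$ of $\mathcal C$ there is a function $\gamma'_\theta$ with
$$0\le\gamma'_\theta\le\gamma_\theta,\qquad\int(\gamma_\theta-\gamma'_\theta)\le\varepsilon^2,\qquad\int\frac{p\,\gamma'_\theta}{\hat q}\le1+5\varepsilon. \tag{5.5}$$

Place the origin at a center $c$ with $|\theta-c|\le R$. Write $\theta=av$ with $|v|=1$ and $0\le a\le R$. Let $\varphi$ be the standard normal density on $\mathbb R$, and put
$$\phi(y)=\int_{-U}^Ue^{as-a^2}\varphi(y-s)\,\mathrm ds,\qquad\gamma'_\theta(x)=\phi(v\cdot x)\gamma(x).$$
The integral over all $s\in\mathbb R$ equals $e^{ay-a^2/2}$, so $\gamma'_\theta\le\gamma_\theta$. By Fubini's theorem the missing mass is $\mathbb P(|\mathcal N(2a,2)|>U)\le\varepsilon^2$. Also $\phi\le B$.

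Fourier inversion of $\varphi$ gives $\phi(y)=\int b(\tau)e^{\mathrm i\tau y}\,\mathrm d\tau$ with $|b|\le B\varphi$. Splitting the integral at $|\tau|=R'$,
$$|\Delta_c(\phi(v\cdot x))|\le B\eta+2B(W+1)e^{-R'^2/2}=\varepsilon .$$
Using $p\le\tilde p/(1-\varepsilon)$ and $\gamma_c/Q\le m$, we obtain
$$\int\frac{p\,\gamma'_\theta}{\hat q}\le\frac{1+\varepsilon}{1-\varepsilon}\int\phi(v\cdot x)\,(w_c+m\lambda)\,\tilde p\le\frac{(1+\varepsilon)(1+2\varepsilon)}{1-\varepsilon}\le1+5\varepsilon .$$

**Step 3.** We deduce (4.1).

Let $q'=\sum_ia_i\gamma'_{\theta_i}$. By (5.5) we have $q'\le q$, $\mathsf A(p,q')\ge\mathsf A(p,q)-\varepsilon$ and $\int pq'/\hat q\le1+5\varepsilon$. Apply Hölder's inequality to
$$\sqrt{pq'}=(pq'/\hat q)^{1/3}\,(p\hat q)^{1/6}\,(q'\hat q)^{1/6}.$$
This gives
$$\mathsf A(p,q)^3-3\varepsilon\le\mathsf A(p,q')^3\le(1+5\varepsilon)\,\mathsf A(p,\hat q)\,\mathsf A(q,\hat q).$$
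All the affinities are at most $1$, so (4.1) follows. ∎

**Proof of Lemma 4.6.** Put $z_0=\alpha^6/8$ and $R=36\sqrt{\ln(1/z_0)}$.

**Step 1.** We show that a model finds every Gaussian that it overlaps.

Suppose that a model satisfies $\mathsf A(\gamma_\theta,\hat q)\ge\alpha^3/2$. Draw $t$ uniformly from $[1,2]$ and $Y\sim\hat q_t$. With $M=\lceil9\Lambda^2d/z_0\rceil$ fresh vectors $G_i$, set
$$\hat\theta=Y+(1+t)\,\hat s(t,Y).$$
We claim that
$$\mathbb P\big(|\hat\theta-\theta|\le R/2\big)\ge z_0/2. \tag{5.6}$$

Let $z=\int\min(\hat q,\gamma_\theta)$ and $\varrho=\min(\hat q,\gamma_\theta)/z$. By Cauchy–Schwarz, $z\ge\mathsf A(\gamma_\theta,\hat q)^2/2\ge z_0$. Both $\mathrm{KL}(\varrho\|\hat q)$ and $\mathrm{KL}(\varrho\|\gamma_\theta)$ are at most $\ln(1/z_0)$. Applying (F4) to both pairs,
$$\int_1^2\!\!\int\Big|\nabla\ln\hat q_t(y)-\frac{\theta-y}{1+t}\Big|^2\varrho_t(y)\,\mathrm dy\,\mathrm dt\le8\ln(1/z_0).$$
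We also have $\varrho_t\le\hat q_t/z_0$. If $Y$ were drawn from $\varrho_t$, the last display and Lemma 4.3 would therefore give
$$\mathbb E|\hat\theta-\theta|^2\le144\ln(1/z_0)+2\le R^2/8 .$$
By Markov's inequality, the event in (5.6) would have probability at least $1/2$. Since $\hat q_t\ge z_0\varrho_t$, the claim follows.

**Step 2.** We move from high noise to low noise.

For $s\in(0,1]$ let $p^{(s)}=\int\gamma_{s\mu}\,\nu(\mathrm d\mu)$. If $x$ is a training sample, then $sx+\sqrt{(1-\beta)(1-s^2)}\,Z$ satisfies (A1) for $p^{(s)}$. The channel $x\mapsto sx+\sqrt{1-s^2}\,Z$ maps $p$ to $p^{(s)}$ and $\gamma_\theta$ to $\gamma_{s\theta}$. By data processing, $\mathsf A(p^{(s)},\gamma_{s\theta})\ge\alpha$.

Set
$$L=\lceil\log_2(2\sqrt d/\alpha)\rceil,\qquad s_l=2^{l-L},\qquad m=\lceil2z_0^{-1}\ln(3(L+1)/\delta)\rceil .$$
We build lists $\mathcal C_0,\dots,\mathcal C_L$ of size $m$ with $\mathrm{dist}(s_l\theta,\mathcal C_l)\le R$.

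Let $E$ be the ball of radius $2\sqrt d/\alpha$ around $\theta$. Since $\gamma_\theta(E^c)\le\alpha^2/4$, we have $\alpha\le\sqrt{p(E)}+\alpha/2$. Hence $p(E)\ge\alpha^2/4\ge z_0/2$. Let $\mathcal C_0$ consist of $m$ draws from $p$, multiplied by $s_0$. Except with probability $\delta/(3L+3)$, one of them is within distance $1$ of $s_0\theta$.

Given $\mathcal C_l$, apply Lemma 4.5 to $p^{(s_l)}$ with accuracy $\alpha^3/16$ and failure probability $\delta/(3L+3)$. Taking $q=\gamma_{s_l\theta}$ in (4.1) gives $\mathsf A(\gamma_{s_l\theta},\hat q)\ge\alpha^3/2$. Let $\mathcal C_{l+1}$ consist of $m$ independent copies of $2\hat\theta$. By (5.6), it has the required property except with probability $\delta/(3L+3)$.

Cap the number of rejection trials so that their total failure probability is at most $\delta/3$, and output $\mathcal C_L$. The numbers $m$ and $R$ are the same at every level, and $e^{R^2}\le\alpha^{-C}$. This gives the time bound.

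Finally, (3.1) shows that $\hat\theta$ is a convex combination of the points $c+\sqrt{(1+t)/t}\,G_i$. So $r_*$ is at most the largest norm of the initial draws from $p$ plus $2^{L+2}\max|G_i|$, as used in Remark 4.2. ∎

**Proof of Theorem 4.7.** Put $\varepsilon'=\varepsilon/14$ and $\alpha=\varepsilon'/k$. Run Lemma 4.6 with failure probability $\delta/(2k)$. Then run Lemma 4.5 on its output, with $R=36\sqrt{\ln(8/\alpha^6)}$, accuracy $\varepsilon'$ and failure probability $\delta/2$.

For the analysis, fix $q^\star=\sum_{i\le k}a_i\gamma_{\theta_i}$ with $\mathsf A(p,q^\star)\ge1-\mathrm{OPT}_k^2-\varepsilon'$. Let $q$ be the sum of those terms with $\mathsf A(p,\gamma_{\theta_i})\ge\alpha$. Subadditivity of the square root gives
$$\mathsf A(p,q)\ge\mathsf A(p,q^\star)-k\alpha\ge1-\mathrm{OPT}_k^2-2\varepsilon' .$$
With probability at least $1-\delta$, all the means of $q$ are within $R$ of the centers and (4.1) holds. Since $x^3\ge1-3(1-x)$ for $x\ge0$,
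$$\mathsf A(p,\hat q)\ge\mathsf A(p,q)^3-8\varepsilon'\ge1-3\,\mathrm{OPT}_k^2-14\varepsilon' .\qquad∎$$

**Proof of Corollary 4.8.** Let $p^\circ$ be the Gaussian mixture whose signal law is $\nu$ conditioned on the union of the balls. Then $p\ge(1-\eta)p^\circ$, so $\mathsf A(p,p^\circ)\ge1-\eta$.

Partition the union into $k$ cells, each inside one ball. Replace the conditional signal law on each cell by the empirical law of $n$ independent draws. If the ball has center $c$, then $\int\gamma_\mu^2/\gamma_c\le e^{\rho^2}$ on the cell. By Cauchy–Schwarz, the expected $L^1$ error of the corresponding conditional density is at most $(e^{\rho^2}/n)^{1/2}$.

With $n=\lceil e^{\rho^2}/\varepsilon^4\rceil$, some $q\in\mathcal M_{kn}$ therefore has $\|q-p^\circ\|_1\le\varepsilon^2$. It follows that $\mathrm{OPT}_{kn}^2\le\eta+\varepsilon$. Apply Theorem 4.7 and rescale $\varepsilon$. ∎

**Proof of Corollary 4.9.** Write $p=\sum_ia_i\gamma_{\mu_i}$ and $p^{(s)}=\sum_ia_i\gamma_{s\mu_i}$. For $s\le3/4$, the samples $sx+\sqrt{3/4-s^2}\,Z$ satisfy (A1) for $p^{(s)}$ with $\beta=1/4$.

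**Step 1.** We localize.

Apply Lemma 4.6 to $p^{(1/2)}$ with $\alpha=\sqrt{\varepsilon/k}$, and multiply the centers by $2$. With high probability, every $\mu_i$ with $a_i\ge\varepsilon/k$ is within $R=C\sqrt{\ln(k/\varepsilon)}$ of one of the $m$ resulting centers.

Let $c(x)$ be the center nearest to $x$. Put $\Lambda_0=e^{R^2}/\varepsilon$ and $\bar p(x)=\min\{p(x),\Lambda_0\gamma_{c(x)}(x)\}$. Convexity of $(\cdot)_+$ and the bound $(\gamma_\mu-\Lambda_0\gamma_c)_+\le\gamma_\mu^2/(\Lambda_0\gamma_c)$ give $\|p-\bar p\|_1\le2\varepsilon$.

**Step 2.** We extrapolate to $s=1$.

For a center $c$ define the entire function
$$F_{c,x}(z)=\sum_ia_i\exp\big(z\,(\mu_i-c)\cdot(x-c)-z^2|\mu_i-c|^2/2\big).$$
For real $s$ we have $\gamma_c(x)F_{c,x}(s)=p^{(s)}(x-(1-s)c)$. Let $U^2=2\ln(2km\Lambda_0/\varepsilon)$ and
$$E_c=\{x:\ |(\mu_i-c)\cdot(x-c)|\le U|\mu_i-c|\ \text{ for all }i\}.$$
Then $\gamma_c(E_c^c)\le\varepsilon/(m\Lambda_0)$. On the disc $|z-1|\le1/2$ we have $\operatorname{Re}(z^2)\ge1/4$ and $|\operatorname{Re}z|\le3/2$. Hence $|F_{c,x}|\le e^{9U^2/2}$ on that disc for $x\in E_c$.

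Apply Lemma 4.1 with $\beta=1/2$ and $\tau=\varepsilon e^{-9U^2/2}/m$ to the function $\rho\mapsto F_{c,x}(1-\rho/2)$. The points $s_j=1-\rho_j/2$ are at most $3/4$. Theorem 4.7, with a Monte Carlo estimate of the normalizing constant, gives functions $\hat q^{(j)}$ with
$$\sum_j|b_j|\,\|\hat q^{(j)}-p^{(s_j)}\|_1\le\varepsilon/m .$$

Let $\hat p(x)$ be $\sum_jb_j\hat q^{(j)}(x-(1-s_j)c(x))$, clipped to $[0,\Lambda_0\gamma_{c(x)}(x)]$. On each Voronoi cell, the integral of $|\hat p-\bar p|$ has three parts, coming from $E_c^c$, from extrapolation and from estimation. Each is at most $\varepsilon/m$. Thus $\|\hat p-p\|_1\le5\varepsilon$. All the parameters are polynomial, so rescaling $\varepsilon$ and dividing $\delta$ among the calls finishes the proof. ∎

### 5.2 Proof of the result in Section 4.3

**Proof of Theorem 4.10.** The discretization estimate is of the type proved in [3]. We give a direct argument.

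**Step 1.** We compute the error of one step.

Let $(X_j)$ be the forward process started from $\hat q$ and observed at the times $t_j$. Put
$$\mathcal J(t)=\int|\nabla\ln\hat q_t|^2\hat q_t,\qquad e_j=\int|\hat s(t_j,\cdot)-\nabla\ln\hat q_{t_j}|^2\hat q_{t_j}.$$
Tweedie's formula gives $\mathbb E[X_j-X_{j+1}\mid X_{j+1}]=h_j\nabla\ln\hat q_{t_{j+1}}(X_{j+1})$. Therefore
$$\mathbb E\big|X_j-X_{j+1}-h_j\hat s(t_{j+1},X_{j+1})\big|^2=h_jd-h_j^2\mathcal J(t_{j+1})+h_j^2e_{j+1}.$$
By (F4), the conditional differential entropy of $X_j$ given $X_{j+1}$ is $\frac d2\ln(2\pi eh_j)-\frac12\int_{t_j}^{t_{j+1}}\mathcal J$. The mean KL divergence from the true backward kernel to the kernel in (3.2) is thus exactly
$$\frac12\int_{t_j}^{t_{j+1}}\big(\mathcal J(t)-\mathcal J(t_{j+1})\big)\,\mathrm dt+\frac{h_j}2e_{j+1}.$$

**Step 2.** We sum the errors.

The function $\mathcal J$ is nonincreasing and $\mathcal J(t)\le d/t$. Also $h_j=ht_j$ and $nh\le2\ell$. Summation by parts gives
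$$\sum_jh_j\big(\mathcal J(t_j)-\mathcal J(t_{j+1})\big)\le hd+nh^2d\le hd(1+2\ell).$$
Lemma 4.3 gives $\sum_jh_j\mathbb E_Ge_{j+1}\le2\ell\Lambda^2d/M$. Since $\hat q\le\Lambda Q$, convexity gives $\mathrm{KL}(\hat q_T\|\mathcal N(0,TI_d))\le\Lambda(d+r_*^2)/(2T)$. By the chain rule and data processing,
$$\mathbb E_G\,\mathrm{KL}(\hat q_{t_0}\|\check p)\le\frac{\Lambda(d+r_*^2)}{2T}+dh(1+\ell)+\frac{\Lambda^2d\ell}M .$$
Finally, $\mathrm{TV}(\hat q_{t_0},p_{t_0})\le\sqrt2H(\hat q,p)\le\sqrt6\,\mathrm{OPT}_k+\sqrt{2\varepsilon}$, and $\mathrm{KL}(p_{t_0}\|p)\le dt_0^2/4$. Pinsker's inequality and the triangle inequality complete the proof. ∎

## 6. Conclusion

When the data contain Gaussian noise, a diffusion model can be trained in polynomial time to compete with the best $k$-component mixture, whatever the signal is. In the resulting end-to-end bound, every term other than the approximation error can be made small at polynomial cost.

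Two questions remain open. The first is whether the oracle inequality holds with no early stopping, as it does for well-specified data by Corollary 4.9. The second is whether gradient descent on the denoising loss, with a standard architecture, attains a comparable guarantee.

## Appendix A. Standard facts

**(F1)** [30] Let $F$ be a polynomial of degree at most $n$ in standard Gaussian variables, with values in a finite-dimensional real or complex Hilbert space. Then $\mathbb E|\nabla F|^2\le n\,\mathbb E|F|^2$, and $\|F\|_s\le(s-1)^{n/2}\|F\|_2$ for $s\ge2$.

**(F2)** [30], [31, 22.14.17] If $Z,Z'$ are jointly Gaussian standard scalars with correlation $\rho$, then $\mathbb E\,\mathrm{He}_l(Z)\mathrm{He}_{l'}(Z')=\rho^l\mathbf 1_{l=l'}$. Also $|\mathrm{He}_l(y)|\le2e^{y^2/4}$ for all $l$ and all real $y$.

**(F3)** [32] If $F$ is $L$-Lipschitz, then $\mathbb Ee^{s(F(Z)-\mathbb EF(Z))}\le e^{s^2L^2/2}$ for all real $s$. Each one-sided deviation of size $u$ therefore has probability at most $e^{-u^2/(2L^2)}$.

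**(F4)** (De Bruijn's identity and its relative form [33, 34].) Let $q,q'$ be densities bounded by multiples of finite Gaussian mixtures. For $t>0$, the differential entropy of $q_t$ has derivative $\frac12\int|\nabla\ln q_t|^2q_t$. The Fisher information $\int|\nabla\ln q_t|^2q_t$ is nonincreasing and at most $d/t$. Moreover,
$$\int_0^\infty\!\!\int|\nabla\ln q_t-\nabla\ln q'_t|^2\,q_t\,\mathrm dt\le2\,\mathrm{KL}(q\|q').$$

## Appendix B. Proofs of the preliminary results

**Proof of Lemma 4.1.** Put
$$J=\lceil2\beta^{-1}\ln(1/\tau)\rceil,\qquad\rho_j=1-\beta+\frac{j\beta}{2J},\qquad P(z)=\prod_{j=1}^J\frac{z-\rho_j}{1-\rho_jz}.$$
Then $|P|=1$ on the unit circle and $|P(0)|\le(1-\beta/2)^J\le\tau$. With $b_j=-P(0)/(\rho_jP'(\rho_j))$, the residue theorem gives
$$F(0)-\sum_jb_jF(\rho_j)=\frac{P(0)}{2\pi\mathrm i}\oint_{|z|=1}\frac{F(z)}{zP(z)}\,\mathrm dz .$$
This proves the error bound. For the coefficients, note that
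$$|P'(\rho_j)|\ge\prod_{i\ne j}|\rho_j-\rho_i|=\Big(\frac\beta{2J}\Big)^{J-1}(j-1)!\,(J-j)!\ge\Big(\frac\beta{4e}\Big)^{J-1}.$$
Hence $|b_j|\le2(4e/\beta)^J$. ∎

**Proof of Lemma 4.2.** Put $F_x=K(x+\mathrm iZ_0+Z_1,x+\mathrm iZ_0+Z_2)$ and $\mathfrak n(x)=(\mathbb E|F_x|^2)^{1/2}$. The polynomial $K$ is nonzero and has degree at most $2D$, so $\mathfrak n>0$. Write $\partial=\nabla_y+\nabla_{y'}$. By (F1), a polynomial $P$ of degree $n$ in $(Z_1,Z_2)$ satisfies $\mathbb E|\partial P|^2\le2n\,\mathbb E|P|^2$.

Let $X=\mu+Z$ and $\zeta=Z+\mathrm iZ_0$. The monomials $\zeta^{\mathbf a}$ are orthogonal, with $\mathbb E|\zeta^{\mathbf a}|^2=2^{|\mathbf a|}\mathbf a!$. Taylor expansion in $\zeta$ therefore gives
$$\mathbb E\,\mathfrak n(X)^2=\sum_{l=0}^{2D}\frac{2^l}{l!}\,\mathbb E\big|\partial^lK(\mu+Z_1,\mu+Z_2)\big|^2,$$
where tensors carry the Euclidean norm. The term $l=0$ equals $V(\mu)$, and the term $l$ is at most $4^l\binom{2D}lV(\mu)$. Thus
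$$V(\mu)\le\mathbb E\,\mathfrak n(X)^2\le25^DV(\mu). \tag{B.1}$$

(1) Take $\mu=0$. Orthonormality gives $V(0)\le N$. Apply (F1) with exponent $16$ to $F_X$, as a polynomial in $(Z,Z_0,Z_1,Z_2)$. By (B.1) and Markov's inequality,
$$\int\bar g\,\gamma\le\big(15^D\,5^DN^{1/2}/N^{3/4}\big)^{16}=75^{16D}N^{-4}\le N^{-3}.$$

(2) We have $\nabla_xF_x=(\nabla_{Z_1}+\nabla_{Z_2})F_x$, so $\mathbb E|\nabla_xF_x|^2\le4D\,\mathfrak n(x)^2$. Hence $\ln\mathfrak n$ is $2\sqrt D$-Lipschitz.

Suppose that $V(\mu)>N^{7/4}$. By (B.1) and (F3) with $s=2$,
$$\mathbb E\ln\mathfrak n(X)\ge\tfrac78\ln N-4D .$$
The event $\mathfrak n(X)<2N^{3/4}$ then requires $\ln\mathfrak n(X)$ to fall at least $\frac19\ln N$ below its mean. By (F3), its probability is at most $\exp(-(\ln N)^2/(648D))\le N^{-3}$.

At every other point $x$, the Paley–Zygmund inequality and (F1) with exponent $4$ give
$$\bar g(x)\ge\mathbb P\big(|F_x|^2>\mathfrak n(x)^2/4\big)\ge\tfrac9{16}\,81^{-D}\ge200^{-D}.\qquad∎$$

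**Proof of Lemma 4.3.** Let $Y=X+\sqrt tZ$ and fix $y$. If $X\sim Q$, then $X$ given $Y=y$ is a mixture of the laws of the points $x_{c,1}$. Its weights $\varpi_c$ are proportional to $e^{-|y-c|^2/(2+2t)}$. If $X\sim\hat q$, the conditional law is the same mixture reweighted by $f$. Call its mean $\bar x$.

Tweedie's formula gives $\nabla\ln\hat q_t(y)=(\bar x-y)/t$, so
$$t\big(\hat s(t,y)-\nabla\ln\hat q_t(y)\big)=\frac{M^{-1}\sum_i\sum_c\varpi_cf(x_{c,i})(x_{c,i}-\bar x)}{M^{-1}\sum_i\sum_c\varpi_cf(x_{c,i})}.$$
The denominator is at least $1/\Lambda$. The numerator is an average of $M$ independent centered vectors. Since $f\le1$, each has second moment at most
$$\mathbb E_Q\big[f(X)|X-\bar x|^2\mid Y=y\big]\le\mathbb E_{\hat q}\big[|X-\bar x|^2\mid Y=y\big].$$
The average of the right side over $y\sim\hat q_t$ is at most $\mathbb E|X-Y|^2=td$. ∎
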